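# EXACT MINIMAX RISK OF SPARSE TUCKER LOW-RANK CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Tucker low-rank classification (TLC) model describes a tensor predictor through a separable covariance and a discriminant coefficient that is both sparse and of low rank. Existing theory bounds the errors in this model up to unspecified constants, and the bounds are not of the optimal order. We determine the minimax estimation error, and the minimax excess risk for two classes, together with their leading constants. The answer is the same for all well-conditioned covariance factors, known or unknown. It has a phase transition: an unknown support is free to first order when the rank of a mode is at least 6.52 times the logarithm of its dimension-to-sparsity ratio. We also give a polynomial-time estimator that selects variables at the optimal order of signal strength, needs no irrepresentable condition, and then attains the exact risk of an oracle that knows the supports.

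*Key words and phrases:* Discriminant analysis; Minimax constant; Phase transition; Tucker tensor decomposition; Variable selection.

## 1. Introduction

Brain images, multichannel recordings and longitudinal expression profiles all yield one array per subject. The array often has far more entries than the study has subjects, so a classifier has to rely on structure. Tensor discriminant analysis (Pan et al., 2019) uses a separable covariance for this purpose. The TLC model of Li, Mai and Zhang (2025) further requires the discriminant coefficient to have a Tucker decomposition with row-sparse factors.

Consider three-way data with dimensions, sparsity levels and ranks of orders $p$, $s$ and $r$, and let $\eta$ be the least nonzero singular value of the signal. Theorems 2 and 3 of Li, Mai and Zhang (2025) bound the squared estimation error and the binary excess risk by multiples of
$$
\frac{srp\log p}{n\eta^2}\qquad\text{and}\qquad\frac{(s^3\vee srp)\log p}{n\eta^2},\tag{1.1}
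$$
and establish selection consistency. They assume an irrepresentable condition, comparable nonzero loadings, and $n\eta^2\gtrsim p^{5/2}$.

We replace (1.1) by an asymptotic equality. For $K$ classes and $M$ modes, the minimax squared Mahalanobis error is asymptotic to $\Psi/n$, where
$$
\Psi=(K-1)\prod_{m=1}^M r_m+\sum_{m=1}^M(s_m-r_m)\max\{r_m,h_m\}\tag{1.2}
$$
and $h_m\ge0$ solves
$$
h_m-r_m\log(1+h_m/r_m)=2\log(p_m/s_m).\tag{1.3}
$$
For two equally likely classes at Mahalanobis distance $\Delta$, the minimax excess risk is asymptotic to $\varphi(\Delta/2)\Psi/(n\Delta)$, where $\varphi$ is the standard normal density. The signal requirement is $n\eta^2/\Psi\to\infty$, which lets the dimensions grow much faster than $n$. The estimator attaining (1.2) uses a combinatorial search, so we also study a polynomial-time version. Under the conditions behind (1.1), that version recovers the supports and is asymptotically efficient.

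Three lines of work are close to ours. The first gives optimal rates in discriminant analysis, for sparse vectors (Cai and Zhang, 2019), entrywise sparse tensors (Min et al., 2023) and dense Tucker tensors (Chen et al., 2024). In the TLC model the latter two rates are $\prod_m s_m\sum_m\log p_m/n$ and $(\prod_m r_m+\sum_m p_mr_m)/n$. Each uses only one of the two structures. The second is sparse tensor denoising. Zhang and Han (2019) use both structures under white noise, with a stronger signal condition. Their bounds determine the order of (1.2) when $\log(p_m/s_m)\asymp\log p_m$, but not its constant. The third concerns exact constants under sparsity. The value $2s\log(p/s)$ is classical for orthogonal designs (Donoho et al., 1992) and holds for independent Gaussian designs (Su and Candès, 2016). Equation (1.3) is familiar from block thresholding (Cai, 1999), and Donoho et al. (2013) show that unknown locations become free for very long blocks in white noise.

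The main difficulty here is that the covariance factors act as strongly correlated designs. We handle it by a compression argument (Lemma S2). Whatever a candidate support explains of the signal is almost entirely explained by one of its subsets, and that subset belongs to a fixed family whose size does not depend on the dimension.

## 2. Notation and Preliminaries

Matricizations $\mathbf A_{(m)}$, mode products $\times_m$ and Tucker products $[\![\mathbf A;G_1,\dots,G_M]\!]$ are as in Kolda and Bader (2009). If $\mathbf A$ has $M+1$ modes, this Tucker product leaves the last one unchanged. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_0$ for the number of nonzero rows. Put $p_*=\prod_m p_m$ and $p_{-m}=p_*/p_m$, and define $s_*$ and $r_*$ likewise. Let
$$
L_m=\log(p_m/s_m),\qquad d=r_*+\sum_{m=1}^M s_m(r_m+L_m).
$$
The function $I_r(y)=\{y-r\log(1+y/r)\}/2$ is convex and increasing on $[0,\infty)$, and (1.3) says that $I_{r_m}(h_m)=L_m$. From $e^{2t}\ge1+2t+2t^2$ we obtain
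$$
2L_m\le h_m\le 2L_m+2\sqrt{r_mL_m}.\tag{2.1}
$$
The integers $M,K\ge2$ are fixed. All other parameters may vary with $n\to\infty$.

## 3. The Model

### 3.1 The Sparse TLC Model

We observe $n$ independent copies of $(Y,\mathbf X)$, where $\mathbf X\in\mathbb R^{p_1\times\cdots\times p_M}$ and
$$
\Pr(Y=k)=\pi_k,\qquad \mathrm{vec}(\mathbf X)\mid(Y=k)\sim N(\mathrm{vec}(\boldsymbol\mu_k),\Sigma),\qquad\Sigma=\Sigma_M\otimes\cdots\otimes\Sigma_1 .
$$
The factors are scaled so that $\mathrm{tr}(\Sigma_m)/p_m$ does not depend on $m$. Let $\boldsymbol\mu$ stack the differences $\boldsymbol\mu_k-\boldsymbol\mu_1$, $k\ge2$, along mode $M+1$. The discriminant coefficient is $\mathbf B=[\![\boldsymbol\mu;\Sigma_1^{-1},\dots,\Sigma_M^{-1}]\!]$. The low-rank and sparsity assumptions of the TLC model amount to
$$
\mathbf B\in\mathcal C(s,r)=\{\mathbf A:\ \mathrm{rank}(\mathbf A_{(m)})\le r_m,\ \|\mathbf A_{(m)}\|_0\le s_m\text{ for }m\le M\}.
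$$
We take $r_m\ge1$ to be the exact rank of $\mathbf B_{(m)}$. Let $\mathcal S_m$ index its nonzero rows, and let $\beta_m$ be the least norm of such a row. Put $\eta=\min_m\sigma_{r_m}(\mathbf B_{(m)})$. For well-conditioned factors, this has the same order as $\eta$ in (1.1).

### 3.2 The Bayes Rule and the Losses

Let $\Pi=(\pi_k1_{k=l}-\pi_k\pi_l)_{k,l\ge2}$. We measure estimation error by
$$
\ell(\widehat{\mathbf B})=\mathrm{vec}(\widehat{\mathbf B}-\mathbf B)^{\mathrm T}(\Pi\otimes\Sigma)\,\mathrm{vec}(\widehat{\mathbf B}-\mathbf B).
$$
Under our conditions, $\ell(\widehat{\mathbf B})\asymp\|\widehat{\mathbf B}-\mathbf B\|^2$. When $K=2$, the Bayes rule chooses class 2 if
$$
\langle\mathbf B,\mathbf X-(\boldsymbol\mu_1+\boldsymbol\mu_2)/2\rangle>\log(\pi_1/\pi_2).\tag{3.1}
$$
Let $\mathcal E(\widehat C)$ be the misclassification probability of $\widehat C$, given the training data, minus that of (3.1). Define
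$$
\Delta^2=\langle\mathbf B,\boldsymbol\mu\rangle,\qquad\omega=\pi_1\varphi\Big(\frac\Delta2+\frac{\log(\pi_1/\pi_2)}{\Delta}\Big),\qquad\gamma=\frac{\omega}{2\pi_1\pi_2\Delta}.
$$

## 4. Estimation Procedure

The ranks and sparsity bounds are taken as given. If a required inverse or minimizer does not exist, the procedure returns zero.

### 4.1 Estimation of $\{\Sigma_m\}$ and a Pilot

Fix $\varepsilon\in(0,1/2)$. Set aside four folds of size $n_0=\lfloor\varepsilon n/4\rfloor$, and call the remaining $n'$ observations the main sample. From the within-class residuals $\mathbf R_i$ of the first fold, compute
$$
\mathbf S_m=\frac{\sum_i\mathbf R_{i(m)}\mathbf R_{i(m)}^{\mathrm T}}{(n_0-K)p_{-m}},\qquad\widehat\Sigma_m=\frac{\mathbf S_m}{\{\mathrm{tr}(\mathbf S_m)/p_m\}^{1-1/M}} .
$$
The other folds give sample versions $\widetilde{\boldsymbol\mu}^1,\widetilde{\boldsymbol\mu}^2,\widetilde{\boldsymbol\mu}^3$ of $\boldsymbol\mu$. The main sample gives $\widehat\pi_k$, $\widehat\Pi$, $\widehat{\boldsymbol\mu}_k$ and $\widehat{\boldsymbol\mu}$. The *constrained pilot* is
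$$
\widetilde{\mathbf B}\in\arg\min_{\mathbf A\in\mathcal C(s,r)}\ \langle\mathbf A,[\![\mathbf A;\widehat\Sigma_1,\dots,\widehat\Sigma_M]\!]\rangle-2\langle\mathbf A,\widetilde{\boldsymbol\mu}^1\rangle .\tag{4.1}
$$

### 4.2 The Penalized Estimator of $\mathbf B$

Let $\widehat\Sigma_{-m}$ be the Kronecker product of $\widehat\Pi$ and the $\widehat\Sigma_l$, $l\ne m$. Let $V_m$ be a basis of the leading $r_m$-dimensional right singular space of $\widetilde{\mathbf B}_{(m)}$, normalized by $V_m^{\mathrm T}\widehat\Sigma_{-m}V_m=I$. As in the double projection of Zhang and Han (2019), we reduce mode $m$ to a matrix with $r_m$ columns:
$$
G_m=\sqrt{n'}\,(\widehat{\boldsymbol\mu}\times_{M+1}\widehat\Pi)_{(m)}V_m .\tag{4.2}
$$
Then solve
$$
\widehat D_m\in\arg\min_{\|D\|_0\le s_m}\ \langle D,\widehat\Sigma_mD\rangle-2\langle G_m,D\rangle+\lambda_m\|D\|_0 ,\tag{4.3}
$$
where $\lambda_m=r_m+h_m+\varepsilon(r_m+L_m)$ if $s_m<p_m$, and $\lambda_m=0$ otherwise. With $\widehat U_m$ an orthonormal basis of the column space of $\widehat D_m$, set
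$$
\widehat{\mathbf B}=[\![\widehat{\boldsymbol\mu};\widehat\Omega_1,\dots,\widehat\Omega_M]\!],\qquad\widehat\Omega_m=\widehat U_m(\widehat U_m^{\mathrm T}\widehat\Sigma_m\widehat U_m)^{-1}\widehat U_m^{\mathrm T}.\tag{4.4}
$$
The classifier $\widehat C$ substitutes $\widehat{\mathbf B}$, $\widehat{\boldsymbol\mu}_k$ and $\widehat\pi_k$ into (3.1).

### 4.3 The Stepwise Estimator of $\mathbf B$

To avoid the searches in (4.1) and (4.3), we use a variant of forward-backward selection (Zhang, 2011). Its inputs are a symmetric $N\times N$ matrix $\Gamma$, two $N\times q$ matrices $G',G''$, and a sparsity bound $s$. Let $H_T$ be $(\Gamma_{TT})^{-1}$ padded with zeros, and put $\nu=\log N+\sqrt{q\log N}$. The score of a set $T$ is
$$
\langle G',H_TG''\rangle-C_0\nu|T|,
$$
where $C_0$ is a large fixed integer. Starting from $T=\emptyset$, add, delete or exchange one index, keeping $|T|\le C_0s$, for as long as some such move raises the score by more than $C_0\nu/2$.

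The pilot is now one of the following.

- If $\sqrt{p_*}+\max_mp_m\le s_*\log p_*$, use the *spectral pilot*, in the spirit of Zhang and Xia (2018). Let $\widetilde A_m$ hold the top $r_m$ eigenvectors of the symmetric part of $\widetilde{\boldsymbol\mu}^1_{(m)}(\widetilde{\boldsymbol\mu}^2_{(m)})^{\mathrm T}$. Obtain $\widetilde{\mathbf B}$ by multiplying $\widetilde{\boldsymbol\mu}^3$ by $\widehat\Sigma_m^{-1}\widetilde A_m\widetilde A_m^{\mathrm T}$ in each mode $m\le M$.
- Otherwise use the *sparse pilot*. Reshape the $\widetilde{\boldsymbol\mu}^i$ into $p_*\times(K-1)$ matrices. Run the search with inputs $\widehat\Sigma_M\otimes\cdots\otimes\widehat\Sigma_1$, $\sqrt{n_0}\widetilde{\boldsymbol\mu}^1$, $\sqrt{n_0}\widetilde{\boldsymbol\mu}^2$ and $s_*$, and take $\widetilde{\mathbf B}=H_T\widetilde{\boldsymbol\mu}^3$.

Next, form $G_m'$ and $G_m''$ by replacing $\widehat{\boldsymbol\mu}$ in (4.2) with its versions from the two halves of the main sample. Let $\widehat{\mathcal S}_m$ be the output of the search with inputs $\widehat\Sigma_m,G_m',G_m'',s_m$. The stepwise estimator is (4.4) with $\widehat D_m=H_{\widehat{\mathcal S}_m}G_m$.

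## 5. Theory

Theorem 1 bounds the risks of the penalized estimator, and Theorem 2 shows that its constants cannot be improved. Theorem 3 concerns the stepwise estimator. We use the following conditions, in which $\kappa>1$ is fixed.

(A1) The eigenvalues of each $\Sigma_m$ lie in $[1/\kappa,\kappa]$, $\min_k\pi_k\ge1/\kappa$, and $\|\mathbf B\|\le\kappa$.

(A2) $\min_mp_m\to\infty$ and $n\eta^2/d\to\infty$.

(A3) For each $m$, $s_m\ge(1+1/\kappa)r_m$, and either $s_m=p_m$ or $r_m+L_m\to\infty$.

(A4) $n\eta^2/\min\{\sqrt{p_*}+\max_mp_m,\ s_*\log p_*\}\to\infty$.

Condition (A1) is also assumed by Li, Mai and Zhang (2025). Together with (A2), it gives $d\to\infty$ and $d/n\to0$. The dimensions need not be comparable, and a factor $\Sigma_m$ need not be consistently estimable. Condition (A3) covers fixed ranks with $s_m=o(p_m)$, as well as diverging ranks. By (2.1), it implies $\Psi\asymp d$. Condition (A4) is used only for fast computation. The constants $c$, $C$ and $C_0$ in the theorems depend only on $\kappa$, $M$ and $K$.

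**Theorem 1.** *Under (A1)–(A3), the penalized estimator has the following properties.*

*(a) $\Pr\{n\ell(\widehat{\mathbf B})\le(1+C\varepsilon)\Psi\}\to1$.*

*(b) If $K=2$ and $\Delta\ge1/\kappa$, then $\Pr\{n\mathcal E(\widehat C)\le(1+C\varepsilon)\gamma\Psi\}\to1$.*

The theorem holds along every sequence of models, and hence uniformly. For the converse, take a reference model with coefficient $\mathbf B^0$. Let $\mathcal N(\rho)$ consist of the models with the same $\pi_k$ and $\Sigma_m$ in which $\mathbf B\in\mathcal C(s,r)$ and $n\|\mathbf B-\mathbf B^0\|^2\le\rho d$. The number of free parameters in $\mathbf B$ when the supports are known is
$$
\Psi_0=(K-1)r_*+\sum_m r_m(|\mathcal S_m|-r_m).
$$

**Theorem 2.** *Let the reference model satisfy (A1)–(A3), with $|\mathcal S_m|=r_m$ for all $m$. For every $\varepsilon>0$ there is a constant $\rho$ for which the following hold. The infima are over all estimators and all classifiers.*

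*(a) $\inf_{\widehat{\mathbf B}}\sup_{\mathcal N(\rho)}\Pr\{n\ell(\widehat{\mathbf B})\ge(1-\varepsilon)\Psi\}\to1$.*

*(b) If $K=2$ and $\Delta\ge1/\kappa$, then $\inf_{\widehat C}\sup_{\mathcal N(\rho)}\Pr\{n\mathcal E(\widehat C)\ge(1-\varepsilon)\gamma\Psi\}\to1$.*

*(c) For any reference model satisfying only (A1), (A2) and $\Psi_0\to\infty$, parts (a) and (b) hold with $\Psi_0$ in place of $d$ and $\Psi$, even if $\mathbf B$ is known to vanish outside the supports of $\mathbf B^0$.*

Reference models for (a) and (b) are always available. Placing the core of any coefficient on the first $r_m$ coordinates of each mode preserves its norm and singular values. Throughout $\mathcal N(\rho)$, the quantities $\|\mathbf B\|$, $\eta$ and $\gamma$ change only by factors $1+o(1)$. Since $\varepsilon$ is arbitrary, Theorems 1 and 2 identify $\Psi/n$ and $\gamma\Psi/n$ as the exact minimax risks in probability. They do so for each covariance satisfying (A1), whether or not it is known.

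Formula (1.2) has a direct interpretation. A relevant row that is found costs $r_m$, the number of its parameters. A relevant row can stay hidden until its squared size reaches $h_m$, and then its whole size is lost. The least favorable row takes the larger of these two costs. By (1.3),
$$
h_m\le r_m\iff r_m\ge\frac{2}{1-\log2}\,L_m\approx6.52\log(p_m/s_m),
$$
which is the phase transition. Adding the two classical costs gives $r_m+2L_m$. That sum is correct when $r_m/L_m$ tends to zero or infinity, but it is about 31% too large at the transition.

**Theorem 3.** *Assume (A1), (A2) and (A4), take $C_0$ sufficiently large, and put $\nu_m=\log p_m+\sqrt{r_m\log p_m}$.*

*(a) With probability tending to one, the stepwise estimator is computed in time polynomial in $n$ and $p_*$. It satisfies $n\ell(\widehat{\mathbf B})=O_P\{r_*+\sum_ms_m(r_m+\log p_m)\}$.*

*(b) If $s_m=o(p_{-m})$ and $n\beta_m^2\ge C\nu_m$, then $\Pr(\widehat{\mathcal S}_m=\mathcal S_m)\to1$. If these conditions hold for all $m$, then $n\ell(\widehat{\mathbf B})=O_P(\Psi_0)$, and $n\mathcal E(\widehat C)=O_P(\Psi_0)$ when $K=2$ and $\Delta\ge1/\kappa$. If moreover $\Psi_0\to\infty$, both conclusions of Theorem 1 hold for the stepwise estimator with $\Psi_0$ in place of $\Psi$.*

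*(c) Take a reference model as in Theorem 2(a), with $\Sigma=I$. Over the members of $\mathcal N(1)$ with $n\beta_m^2\ge c\nu_m$, every estimator of $\mathcal S_m$ has maximal error probability at least $1/2-o(1)$.*

Theorem 3(b) covers the setting of (1.1), as follows. Condition (C4) of Li, Mai and Zhang (2025) gives $n\eta^2\gtrsim p^{5/2}$ and $r\lesssim p^{1/2}$. Hence $d\lesssim p^{3/2}$, and (A2) and (A4) hold. Their Conditions (C2) and (C3) force every nonzero loading to be at least of order $s^{-1/2}$. Hence $n\beta_m^2\gtrsim n\eta^2/s\gtrsim p^{3/2}\gg\nu_m$. Their irrepresentable condition (C1) is not needed. Both bounds in (1.1) therefore improve, in polynomial time, to order $(r^3+sr)/n$. When $r^2\lesssim s$, the gain is at least a factor of order $p\log p/\eta^2$. When $\Psi_0\to\infty$, the leading constants agree with the efficiency bound of Theorem 2(c).

## 6. Discussion

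We have found the first-order minimax risk of the sparse TLC model and the point at which unknown supports begin to affect it. Several questions remain. When weak rows are present, we attain $\Psi$ only by combinatorial search, and we do not know whether a polynomial-time method can attain this constant for every covariance. Some gap between (A2) and (A4) is expected, in view of the hardness evidence of Choo and d'Orsi (2021) and Luo and Zhang (2022). We have not determined the constant when $r_m$ and $p_m/s_m>1$ are both bounded, or the excess-risk constant for three or more classes. Finally, the results are asymptotic and take the ranks and sparsity bounds as known.

## Supplementary Materials

In Sections S1, S3, S4 and the upper bounds of S6, we condition on the labels. With probability tending to one, class $k$ has share $\pi_k+o(1)$ in every subsample used. Each sample mean is then Gaussian, with covariance of spectral norm $O(1/n)$. Constants implicit in $O_P$ may depend on $\varepsilon$.

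### S1. Concentration

Let $\delta_m(k)=\max_{|U|\le k}\|(\widehat\Sigma_m-\Sigma_m)_{UU}\|_2$.

**Lemma S1.** *Assume (A1) and (A2), and fix $C\ge1$.*

*(a) If $\mathbf Z$ is a centered Gaussian tensor whose covariance has bounded spectral norm, then $\sup\{\langle\mathbf Z,\mathbf A\rangle:\mathbf A\in\mathcal C(Cs,2r),\|\mathbf A\|\le1\}=O_P(\sqrt d)$.*

*(b) For $1\le k\le p_m$, $\delta_m(k)=O_P(\sqrt x+x)$ with $x=k\log(ep_m/k)/(np_{-m})$. In particular, $\delta_m(Cs_m)=o_P(\sqrt{d/n})$.*

*Proof.* (a) The unit-norm tensors of size $k_1\times\cdots\times k_J$ and multilinear rank at most $(q_1,\dots,q_J)$ have a $t$-net of cardinality at most $\{3(J+1)/t\}^{\prod q_j+\sum k_jq_j}$ (Rauhut et al., 2017, Lemma 2). There are $e^{O(d)}$ choices of supports. Dudley's entropy bound gives the claim.

(b) Put $v=\mathrm{tr}(\Sigma)/p_*$. For a unit vector $u$, the variable $u^{\mathrm T}\mathbf S_mu$ is an average of $(n_0-K)p_{-m}$ independent $\chi^2_1$ variables with bounded weights. Its mean is $v^{1-1/M}u^{\mathrm T}\Sigma_mu$. Apply Bernstein's inequality on $1/4$-nets of the $k$-dimensional coordinate spheres, which have at most $\binom{p_m}k9^k$ points in total. Finally, $\mathrm{tr}(\mathbf S_m)/p_m=v+O_P\{(np_*)^{-1/2}\}$. The last assertion uses $p_{-m}\to\infty$. ∎

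### S2. Row-Sparse Regression with a Correlated Design

In the next two lemmas, $X$ is a $p\times p$ matrix with $\kappa^{-1}I\preceq X^{\mathrm T}X\preceq\kappa I$. Let $X_T$ hold the columns indexed by $T$, and let $P_T$ project onto their span. Let $f=X\theta$, where the rows of $\theta\in\mathbb R^{p\times r}$ vanish outside a set $S$ of size $s$.

**Lemma S2.** *For every $\delta>0$ there is a family $\mathcal F$ of sets of size at most $s$, with $\log|\mathcal F|\le C_{\kappa,\delta}\,s$, such that every $T$ with $|T|\le s$ contains some $T'\in\mathcal F$ satisfying*
$$
\|(P_T-P_{T'})f\|\le\delta\|(I-P_T)f\|.
$$

*Proof.* We use an energy-increment argument of the kind found in regularity lemmas (Frieze and Kannan, 1999). Fix an integer $q\ge2\kappa^4/\delta^2$ and put $T_0=T\cap S$. Given $T_i$, let $R_i=(I-P_{T_i})f$. Let $N_i$ index the $\min(qs,p)$ rows of $X^{\mathrm T}R_i$ of largest norm, with ties broken by index. Set $T_{i+1}=T_i\cup(T\cap N_i)$.

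The set $N_i$ is determined by $T_i$. As $T$ varies, there are therefore at most $2^{s+iqs}$ possibilities for $T_i$. Let $\mathcal F$ collect them for all $i<q$.

By Pythagoras, $\sum_{i<q}\|P_{T_{i+1}}R_i\|^2\le\|R_0\|^2$. Choose $i<q$ whose term is at most $\|R_0\|^2/q$. Then $\|X_{T\cap N_i}^{\mathrm T}R_i\|^2\le\kappa\|R_0\|^2/q$. Each row of $X^{\mathrm T}R_i$ outside $N_i$ has squared norm at most $\kappa\|R_0\|^2/(qs)$. Consequently
$$
\|(P_T-P_{T_i})f\|^2=\|P_TR_i\|^2\le\kappa\|X_T^{\mathrm T}R_i\|^2\le2\kappa^2\|R_0\|^2/q .
$$
It remains to note that $\|R_0\|^2\le\kappa\|\theta_{S\setminus T}\|^2\le\kappa^2\|(I-P_T)f\|^2$. ∎

**Lemma S3.** *Let $w=f+z$, where $z$ has independent standard normal entries. Put $L=\log(p/s)$, $a=r+L$, $h=I_r^{-1}(L)$ and $\lambda=r+h+\varepsilon a$. Suppose that $a\to\infty$ and $sa\le d$. If a random set $T$ minimizes*
$$
J(T)=\|(I-P_T)w\|^2-\|z\|^2+\lambda|T|
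$$
*over $|T|\le s$ up to an error $o_P(d)$, then, uniformly in $X$ and $\theta$,*
$$
\|P_Tw-f\|^2\le r|T|+(h+\varepsilon a)(s-|T|)+o_P(d).
$$

*Proof.* Write $b_U=\|(I-P_U)f\|^2$, so that
$$
J(U)=b_U+2\langle z,(I-P_U)f\rangle-\|P_Uz\|^2+\lambda|U|.
$$
A chi-square union bound gives
$$
\max_{|U|\le2s}\|P_Uz\|^2=O_P(sa).\tag{S.1}
$$
The columns of $(I-P_T)f$ lie in the range of $P_{T\cup S}$, and $\lambda\le Ca$ by (2.1). Hence $J(T)\le J(S)+o_P(d)$ implies $b_T=O_P(d)$.

Fix $\delta\in(0,1)$ and take $\mathcal F$ from Lemma S2. Since $\log|\mathcal F|=O(s)$, uniformly over $U\in\mathcal F\cup\{S\}$,
$$
|\langle z,(I-P_U)f\rangle|\le O_P(\sqrt s)\sqrt{b_U},\qquad\|P_Uz\|^2=r|U|+O_P(s\sqrt r).\tag{S.2}
$$
Both $\sqrt{sd}$ and $s\sqrt r$ are $o(d)$, because $a\to\infty$.

Put $h'=h+\varepsilon a/2$. Chernoff's bound with parameter $h'/\{2(r+h')\}\ge c\varepsilon$ gives, for $y>0$,
$$
\Pr\{\chi^2_{rk}\ge k(r+h')+y\}\le e^{-kI_r(h')-c\varepsilon y}\le e^{-kL-c\varepsilon y}.
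$$
Also $\sum_k\binom pke^{-kL}=(1+s/p)^p\le e^s$. Therefore, uniformly over $U\in\mathcal F$ and $A\supseteq U$,
$$
\|(P_A-P_U)z\|^2\le(\lambda-\varepsilon a/2)|A\setminus U|+O_P(s).\tag{S.3}
$$

Let $T'\subseteq T$ be given by Lemma S2, and put $k=|T\setminus T'|$ and $v=\|(P_T-P_{T'})z\|^2$. Let $e$ denote any term of the form $o_P(d)+\delta O_P(d)$ in which the $O_P$ bound does not depend on $\delta$. By Lemma S2 and (S.1), $b_{T'}=b_T+e$ and $\langle z,(P_T-P_{T'})f\rangle=e$. Thus (S.2) yields
$$
\begin{aligned}
J(T)&=b_T+(\lambda-r)|T'|+\lambda k-v+e,\\
J(T')&=b_T+(\lambda-r)|T'|+e,\\
J(S)&=(\lambda-r)s+e .
\end{aligned}
$$
Comparing $T$ with $T'$ gives $\lambda k\le v+e$. With (S.3), this forces $ak=e$, and then $v=e$. Hence $\|P_Tz\|^2=r|T|+e$. Comparing $T$ with $S$ now gives $b_T\le(\lambda-r)(s-|T|)+e$. Since $\|P_Tw-f\|^2=b_T+\|P_Tz\|^2$ and $\delta$ is arbitrary, the result follows. ∎

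**Lemma S4.** *Consider the search of Section 4.3, with $k=C_0s$ and $C_0$ large in terms of $\kappa$. Suppose that the principal submatrices of $\Gamma$ of order at most $2k$ have eigenvalues in $[1/\kappa,\kappa]$. Let $\theta$ have row support $S$ with $|S|\le s$. Let $G',G''$ be independent Gaussian matrices with mean $\Gamma\theta+E$ and covariance at most $\kappa I$. Assume that any $2k$ or fewer rows of $E$ have total squared norm at most $\zeta\le s\nu$. Then, with probability $1-O(1/N)$, the output $T$ satisfies*
$$
\|\theta_{S\setminus T}\|^2+\nu|T\setminus S|\le C(\nu|S\setminus T|+\zeta),\qquad\|H_T(\Gamma\theta+E)-\theta\|^2\le Cs\nu .
$$
*The search makes at most $2\kappa\|G'\|\|G''\|/(C_0\nu)$ moves.*

*Proof.* Put $\lambda=C_0\nu$ and $g(T)=\langle G',H_TG''\rangle$. The bound on the number of moves follows from $g(T)\le\kappa\|G'\|\|G''\|$. Until the last paragraph, constants do not depend on $C_0$.

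For $|T|\le k+1$, let $\rho_T=\|\theta_{S\setminus T}\|$ and $R=\theta-H_T\Gamma\theta$. The rows of $\Gamma R$ in $T$ vanish, so
$$
\kappa^{-1}\|R\|^2\le\langle R,\Gamma R\rangle\le\rho_T\|(\Gamma R)_{S\setminus T}\|\le\kappa\rho_T\|R\|.
$$
As $\|R\|\ge\rho_T$, it follows that
$$
\|R\|\le\kappa^2\rho_T,\qquad\|(\Gamma R)_{S\setminus T}\|\ge\rho_T/\kappa.\tag{S.4}
$$
Block inversion gives weights $c_j\in[1/\kappa,\kappa]$ such that
$$
\begin{aligned}
Q^+&:=\sum_{j\in S\setminus T}(H_{T\cup j}-H_T)=\sum_{j\in S\setminus T}c_j(I-H_T\Gamma)e_je_j^{\mathrm T}(I-\Gamma H_T),\\
Q^-&:=\sum_{j\in T\setminus S}(H_T-H_{T\setminus j})=\sum_{j\in T\setminus S}c_jH_Te_je_j^{\mathrm T}H_T .
\end{aligned}
$$
Both matrices are positive semidefinite and supported on $T\cup S$. They have bounded spectral norm and rank at most $t=|T\triangle S|$. By (S.4), $\langle\Gamma\theta,Q^+\Gamma\theta\rangle\ge c\rho_T^2$ and $\langle\Gamma\theta,Q^-\Gamma\theta\rangle\le C\rho_T^2$.

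Let $A=\Gamma\theta+E$ and $Q=Q^\pm$. In $\langle G',QG''\rangle$, the term linear in the noise is Gaussian with variance at most $C\langle A,QA\rangle$. The bilinear term has a coefficient matrix with bounded spectral norm and squared Frobenius norm at most $Ctq$. Gaussian and Bernstein tail bounds give
$$
|\langle G',QG''\rangle-\langle A,QA\rangle|\le\tfrac12\langle A,QA\rangle+C\nu t
$$
except with probability $4N^{-2t}$. Since $\sum_{T\ne S}N^{-2|T\triangle S|}\le2/N$, with probability $1-O(1/N)$ all $T$ with $|T|\le k+1$ satisfy
$$
\sum_{j\in S\setminus T}\{g(T\cup j)-g(T)\}\ge c\rho_T^2-C(\nu t+\zeta),\tag{S.5}
$$
$$
\sum_{j\in T\setminus S}\{g(T)-g(T\setminus j)\}\le C(\rho_T^2+\nu t+\zeta).\tag{S.6}
$$

Now let $T$ be the output. We claim that no addition raises $g$ by more than $3\lambda/2$. This is immediate if $|T|<k$. Suppose that $|T|=k$ and that the best addition produces $T^+$ with gain $y>3\lambda/2$. Then $\nu k\le ys$, so (S.5) gives $\rho_{T^+}^2\le\rho_T^2\le Cys$. No exchange was accepted, so every deletion from $T^+$ lowers $g$ by at least $y-\lambda/2\ge y/2$. Applying (S.6) to $T^+$ gives $(k-s)y/2\le Cys$, which is false for large $C_0$. This proves the claim.

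Every deletion from $T$ lowers $g$ by at least $\lambda/2$. With $u=|S\setminus T|$ and $v=|T\setminus S|$, (S.5) and (S.6) therefore give
$$
\rho_T^2\le C(\lambda u+\nu v+\zeta),\qquad\lambda v\le C(\lambda u+\nu v+\zeta).
$$
For large $C_0$, the term $\nu v$ is absorbed and the first conclusion follows. The second follows from the first and (S.4). ∎

We apply Lemma S4 with $E=(\Sigma'-\Gamma)\theta$, where $\Gamma$ estimates $\Sigma'$, and with $\kappa$ enlarged to a constant depending on $\kappa$, $M$ and $K$.

### S3. Accuracy of the Pilots

Let $\Sigma_{-m}$ be the Kronecker product of $\widehat\Pi$ and the $\Sigma_l$, $l\ne m$.

**Lemma S5.** *Assume (A1) and (A2), and also (A4) for the pilots of Section 4.3. The largest principal angle between the span of $V_m$ and the row space of $\mathbf B_{(m)}$ is $o_P(1)$. Moreover, $\|V_m^{\mathrm T}\Sigma_{-m}V_m-I\|_2=o_P(1)$.*

*Proof. Constrained pilot.* The difference $\widetilde{\mathbf B}-\mathbf B$ lies in $\mathcal C(2s,2r)$. Compare the objective (4.1) at $\widetilde{\mathbf B}$ and at $\mathbf B$. Lemma S1 gives
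$$
\{c-o_P(1)\}\|\widetilde{\mathbf B}-\mathbf B\|^2\le O_P(\sqrt{d/n})\|\widetilde{\mathbf B}-\mathbf B\|.
$$
Thus $\|\widetilde{\mathbf B}-\mathbf B\|=o_P(\eta)$, and Wedin's theorem bounds the angle. The columns of $V_m$ involve at most $s_l$ coordinates in mode $l$, so Lemma S1(b) gives the second assertion.

*Sparse pilot.* A set of $2C_0s_*$ entries lies in a product set whose sides have at most that size. By Lemma S1(b), Lemma S4 applies with $\zeta=o_P(s_*\log p_*)$. The independent noise in $H_T\widetilde{\boldsymbol\mu}^3$ has squared norm $O_P(s_*/n)$. Hence $\|\widetilde{\mathbf B}-\mathbf B\|^2=O_P(s_*\log p_*/n)=o_P(\eta^2)$. Since $\delta_l(C_0s_*)=o_P(1)$, we conclude as before.

*Spectral pilot.* Here $\max_lp_l=o(n)$, so $\|\widehat\Sigma_l-\Sigma_l\|_2=o_P(1)$. This gives the second assertion. Write $A=\boldsymbol\mu_{(m)}$ and $\widetilde{\boldsymbol\mu}^i_{(m)}=A+Z_i$, and let $P$ project onto the row space of $A$. Gaussian and Bernstein bounds on nets give
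$$
\|Z_iP\|_2^2+\|Z_1Z_2^{\mathrm T}\|_2=O_P\{(p_m+\sqrt{p_*})/n\}.
$$
The symmetrized cross-product therefore lies between $\frac12AA^{\mathrm T}-\tau I$ and $\frac32AA^{\mathrm T}+\tau I$, with $\tau=o_P(\eta^2)$. Its eigenvalues after the first $r_m$ are at most $\tau$, whence $\|(I-\widetilde A_m\widetilde A_m^{\mathrm T})A\|_2^2\le4\tau$.

It follows that $R_m=\widehat\Sigma_m^{-1}\widetilde A_m\widetilde A_m^{\mathrm T}\Sigma_m$ differs from the identity by $o_P(1)$ on the column space of $\mathbf B_{(m)}$. By independence of the folds, $\widetilde{\mathbf B}$ differs from $[\![\mathbf B;R_1,\dots,R_M]\!]$ by $O_P(\sqrt{r_*/n})=o_P(\eta)$. If $\mathbf B_{(m)}=U\Lambda V^{\mathrm T}$ is the compact singular value decomposition, then, in spectral norm,
$$
\Lambda^{-1}(U^{\mathrm T}R_mU)^{-1}U^{\mathrm T}\widetilde{\mathbf B}_{(m)}=V^{\mathrm T}+o_P(1).
$$
Since $\widetilde{\mathbf B}_{(m)}$ has rank at most $r_m$, the angle is $o_P(1)$. ∎

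### S4. Proof of Theorem 1

Define the whitening map
$$
\mathcal W(\mathbf A)=\sqrt{n'}\,[\![\mathbf A;\Sigma_1^{1/2},\dots,\Sigma_M^{1/2}]\!]\times_{M+1}\widehat\Pi^{1/2}.\tag{S.7}
$$
Put $\mathbf F=\mathcal W(\mathbf B)$, $\widehat{\mathbf F}=\mathcal W(\widehat{\mathbf B})$ and $\mathbf W=\mathcal W([\![\widehat{\boldsymbol\mu};\Sigma_1^{-1},\dots,\Sigma_M^{-1}]\!])$. The covariance of $\mathrm{vec}(\widehat{\boldsymbol\mu})$ is $\widehat\Pi^{-1}\otimes\Sigma/n'$. Hence $\mathbf W=\mathbf F+\mathbf Z$, where $\mathbf Z$ is standard Gaussian and independent of the four folds.

*Step 1: reduction of one mode.* Fix $m$ and drop it from $r,s,h,L,\lambda$. Put $X=\Sigma_m^{1/2}$, and enlarge $\mathcal S_m$ to a set $S$ of size $s$. Take the polar decomposition $\Sigma_{-m}^{1/2}V_m=QR$, in which $Q$ has orthonormal columns. Then
$$
G_m=X(f+zR),\qquad f=\mathbf F_{(m)}QR=X\theta,\qquad z=\mathbf Z_{(m)}Q.
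$$
Given the folds, $z$ is standard Gaussian, and $\theta$ is fixed and supported on $S$. Lemma S5 gives $\|R-I\|_2=o_P(1)$, $\|\theta\|=O_P(\sqrt n)$ and
$$
ff^{\mathrm T}\succeq\{1-o_P(1)\}\mathbf F_{(m)}\mathbf F_{(m)}^{\mathrm T}.\tag{S.8}
$$
In particular, $f$ has the same column space as $\mathbf F_{(m)}$, and $\sigma_r(f)/\sqrt d\to\infty$ in probability.

Let $w=f+z$. Up to a constant, the objective (4.3) differs from the ideal objective $\|w-XD\|^2+\lambda\|D\|_0$ by
$$
\langle D-\theta,(\widehat\Sigma_m-\Sigma_m)(D+\theta)\rangle-2\langle z(R-I),X(D-\theta)\rangle .
$$
By Lemma S1(b) and (S.1), this is $o_P(1)(d+\|D-\theta\|^2)$, uniformly over $\|D\|_0\le s$. Comparison with $D=\theta$ shows that the minimizers of both objectives are within $O_P(\sqrt d)$ of $\theta$. Thus $\widehat D_m$ minimizes the ideal objective up to $o_P(d)$.

Let $T$ be the row support of $\widehat D_m$, and put $\widehat f=X\widehat D_m$. By Pythagoras, $T$ minimizes $J$ up to $o_P(d)$, and $\|\widehat f-P_Tw\|^2=o_P(d)$. Let $P_m$ and $\widehat P_m$ project onto the column spaces of $f$ and $\widehat f$. Since $\|\widehat f-f\|=O_P(\sqrt d)$, the matrix $\widehat f$ has rank $r$ with probability tending to one. So $|T|\ge r$ and $\|\widehat P_m-P_m\|_2=o_P(1)$. Lemma S3 now gives
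$$
\|\widehat f-f\|^2\le r^2+(s-r)\max(r,h)+\varepsilon s(r+L)+o_P(d).\tag{S.9}
$$
If $s=p_m$, then (S.9) follows directly from $\|\widehat f-w\|^2=o_P(d)$ and $\|z\|^2=sr+o_P(d)$.

*Step 2: removal of the term $r^2$.* The range of $P_m$ lies in that of $P_S$, so
$$
P_m(P_Tw-f)=P_mz-P_m(I-P_T)(P_{T\cup S}-P_T)w .
$$
Here $\|P_m(I-P_T)\|_2\le\|P_m-\widehat P_m\|_2=o_P(1)$ and $\|(P_{T\cup S}-P_T)w\|=O_P(\sqrt d)$. Also $\|P_mz\|^2=r^2+o_P(d)$. Hence $\|\widehat P_m(\widehat f-f)\|^2=r^2+o_P(d)$. Because $(I-\widehat P_m)f=(I-\widehat P_m)(f-\widehat f)$, (S.8) and (S.9) yield
$$
\|(I-\widehat P_m)\mathbf F_{(m)}\|^2\le(s-r)\max(r,h)+\varepsilon s(r+L)+o_P(d).\tag{S.10}
$$

*Step 3: combination of the modes.* Let $\mathcal P$ and $\widehat{\mathcal P}$ apply the $P_m$ and the $\widehat P_m$, respectively, in all $M$ modes. The tensor $\widehat{\mathbf F}$ is obtained from $\widehat{\mathcal P}\mathbf W$ by applying the matrices $\Sigma_m^{1/2}\widehat\Omega_m\Sigma_m^{1/2}$. These are within $o_P(\sqrt{d/n})$ of $\widehat P_m$ in spectral norm. Since $\|\widehat{\mathcal P}\mathbf W\|=O_P(\sqrt n)$ by Lemma S1(a),
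$$
\|\widehat{\mathbf F}-\widehat{\mathcal P}\mathbf W\|=o_P(\sqrt d).\tag{S.11}
$$
Let $\mathcal P^+$ project, in each mode, onto the sum of the ranges of $P_m$ and $\widehat P_m$. Its range lies in $\mathcal W(\mathcal C(2s,2r))$, so $\|\mathcal P^+\mathbf Z\|=O_P(\sqrt d)$. Therefore
$$
\|(\widehat{\mathcal P}-\mathcal P)\mathbf Z\|\le\|\widehat{\mathcal P}-\mathcal P\|_2\|\mathcal P^+\mathbf Z\|=o_P(\sqrt d),
$$
and $\|\widehat{\mathcal P}\mathbf Z\|^2=(K-1)r_*+o_P(d)$. Projections in different modes commute, so (S.10) gives
$$
\|\widehat{\mathcal P}\mathbf W-\mathbf F\|^2\le\|\widehat{\mathcal P}\mathbf Z\|^2+\sum_m\|(I-\widehat P_m)\mathbf F_{(m)}\|^2\le\Psi+\varepsilon d+o_P(d).\tag{S.12}
$$
Part (a) follows from (S.11), $d\le C\Psi$, $n'/n\to1-\varepsilon$ and $\widehat\Pi-\Pi=o_P(1)$.

*Step 4: classification.* We use the classical expansion of the risk of a linear rule (cf. Efron, 1975). Put $b=\Sigma^{1/2}\mathrm{vec}(\mathbf B)$ and define $\widehat b$ likewise. Then $\|b\|=\Delta$ and $\ell(\widehat{\mathbf B})=\pi_1\pi_2\|\widehat b-b\|^2$. By Lemma S1(a),
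$$
\langle\widehat{\mathcal P}\mathbf W-\mathbf F,\mathbf F\rangle=\langle\mathbf Z,\mathbf F\rangle+\langle\mathbf Z,\widehat{\mathcal P}\mathbf F-\mathbf F\rangle-\|\widehat{\mathcal P}\mathbf F-\mathbf F\|^2=O_P(\sqrt n+d).
$$
With (S.11), this gives $\|\widehat b\|-\Delta=o_P(\sqrt{d/n})$. Writing $\widehat{\mathbf B}=\mathbf B+(\widehat{\mathbf B}-\mathbf B)$ and using Lemma S1(a) again,
$$
\langle\widehat{\mathbf B},\widehat{\boldsymbol\mu}_k-\boldsymbol\mu_k\rangle=O_P(n^{-1/2}+d/n)=o_P(\sqrt{d/n}).
$$
Let $\vartheta$ be the angle between $\widehat b$ and $b$, and let $\Phi$ be the standard normal distribution function. The risk of $\widehat C$ is $\pi_1\Phi(-t-y/2)+\pi_2\Phi(t-y/2)$, evaluated at
$$
y=\Delta\cos\vartheta,\qquad t=\Delta^{-1}\log(\pi_1/\pi_2)+o_P(\sqrt{d/n}).
$$
At the Bayes rule, the derivatives of this function in $t$ and $y$ are $0$ and $-\omega$. Its second derivatives are bounded. As $\vartheta=O_P(\sqrt{d/n})$ and $\Delta\sin\vartheta\le\|\widehat b-b\|$,
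$$
\mathcal E(\widehat C)=\omega\Delta(1-\cos\vartheta)+o_P(d/n)\le\gamma\,\ell(\widehat{\mathbf B})+o_P(d/n).
$$
This proves (b). ∎

### S5. Proof of Theorem 2

It suffices to obtain the factor $1-C\varepsilon$ for small $\varepsilon$. By passing to subsequences, we may assume that each mode satisfies either $h_m\le r_m$ throughout (type I) or $h_m>r_m$ throughout (type II). In a type II mode, (A3) and (2.1) give $h_m\asymp L_m\to\infty$. For part (c), take $s_m=|\mathcal S_m|$, treat every mode as type I, and read $\Psi_0$ for $d$ and $\Psi$.

*Step 1: the prior.* We fix $\sum_k\pi_k\boldsymbol\mu_k=0$, so that $\mathbf B$ determines the means. Use (S.7) with $n,\Pi$ in place of $n',\widehat\Pi$. Then $n\ell(\widehat{\mathbf B})=\|\widehat{\mathbf F}-\mathbf F\|^2$. Write $\mathbf F^0=\mathcal W(\mathbf B^0)=[\![\mathbf G;U_1,\dots,U_M]\!]$, where $U_m$ has $r_m$ orthonormal columns. Put $\Lambda_m=(\mathbf G_{(m)}\mathbf G_{(m)}^{\mathrm T})^{1/2}$. By (A2), $\|\Lambda_m^{-1}\|_2=o(d^{-1/2})$. Define
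$$
\mathbf F=[\![\mathbf G+\Xi_0;\ U_1+Q_1\Xi_1\Lambda_1^{-1},\dots,U_M+Q_M\Xi_M\Lambda_M^{-1}]\!].\tag{S.13}
$$
The $\Xi_m$ are independent, and $\Xi_0$ has independent $N(0,1/\varepsilon)$ entries. The other ingredients depend on the type.

In a type I mode, enlarge $\mathcal S_m$ to $s_m$ indices and take the span of the corresponding columns of $\Sigma_m^{1/2}$. Let $Q_m$ be an orthonormal basis of the orthogonal complement of $U_m$ in this span. Let $\Xi_m\in\mathbb R^{(s_m-r_m)\times r_m}$ have independent $N(0,1/\varepsilon)$ entries.

In a type II mode, $U_m$ spans the columns of $\Sigma_m^{1/2}$ indexed by $\mathcal S_m$. Project the other columns off $U_m$ and normalize them. Their Gram matrix is a rescaled Schur complement, with unit diagonal and spectral norm at most $\kappa^2$. We use the following theorem of Bourgain and Tzafriri (1987): for each $\delta>0$ there is $c_\delta>0$ such that every $N\times N$ matrix $A$ with zero diagonal has a principal submatrix of order at least $c_\delta N$ and spectral norm at most $\delta\|A\|_2$. It lets us keep a fixed fraction of these columns, forming a matrix $Q_m$ with $\|Q_m^{\mathrm T}Q_m-I\|_2\le\varepsilon$.

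For such a mode, divide the rows of $\Xi_m$ into $s_m-r_m$ blocks, each of size at least a constant multiple of $e^{L_m}$. Independently in each block, choose one row uniformly and draw it uniformly from the sphere of squared radius $(1-3\varepsilon)h_m$. Set the other rows to zero. This is a group version of the usual independent-blocks prior for sparse means.

In both cases, the mode-$m$ fibers of $\mathbf F$ lie in the span of $s_m$ columns of $\Sigma_m^{1/2}$. Hence $\mathbf B\in\mathcal C(s,r)$.

*Step 2: separation of the loss.* With probability tending to one, $\|\Xi_m\|^2\le C_\varepsilon d$ for $0\le m\le M$. Then $\|\Xi_m\Lambda_m^{-1}\|_2=o(1)$ for $m\ge1$. In the expansion of (S.13), the terms containing two or more of the $\Xi_m$ therefore have norm $o(\sqrt d)$.

The term linear in $\Xi_0$ has norm $\|\Xi_0\|$. The term linear in $\Xi_m$, $m\ge1$, has mode-$m$ matricization $Q_m\Xi_mO_m^{\mathrm T}$, where $O_m$ is fixed and has orthonormal columns. Since $Q_m^{\mathrm T}U_m=0$, the linear terms lie in mutually orthogonal fixed subspaces. Thus the prior mass of $\mathcal N(\rho)$ tends to one for large $\rho$. Projecting $\widehat{\mathbf F}-\mathbf F^0$ onto these subspaces gives estimators $\widehat\Xi_m$ with
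$$
\|\widehat{\mathbf F}-\mathbf F\|\ge\Big\{(1-\varepsilon)\sum_{m=0}^M\|\widehat\Xi_m-\Xi_m\|^2\Big\}^{1/2}-o_P(\sqrt d).\tag{S.14}
$$

*Step 3: the error in each component.* Given the labels, the data are Gaussian with mean linear in $\mathbf F$. The information matrix for $\mathbf F$ is at most $\max_k\{n_k/(n\pi_k)\}I=\{1+o_P(1)\}I$, where $n_k$ is the size of class $k$.

Fix $m\in\{0,\dots,M\}$ and reveal all $\Xi_l$ with $l\ne m$. Then (S.13) is exactly affine in $\Xi_m$, and its linear part has squared spectral norm at most $1+\varepsilon+o_P(1)$. Outside an event that has vanishing probability and does not involve $\Xi_m$, the data can therefore be simulated from the revealed variables and
$$
\sqrt{1+2\varepsilon}\;\Xi_m+\text{standard Gaussian noise}.\tag{S.15}
$$
To do so, apply a linear contraction and add independent Gaussian noise. It is thus enough to bound the error in the experiment (S.15).

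For $m=0$ and for type I modes, the posterior is Gaussian with covariance $I/(1+3\varepsilon)$. By Anderson's inequality, $(1+3\varepsilon)\|\widehat\Xi_m-\Xi_m\|^2$ stochastically dominates a chi-square variable. Its degrees of freedom are $(K-1)r_*$ and $(s_m-r_m)r_m$, respectively.

For a type II mode, drop the subscript and put $y=(1-\varepsilon/2)h$. In a given block, the observed squared norm of the nonzero row is at most $r+(1-\varepsilon)h+O_P(\sqrt h)$. It is therefore below $r+y$ with probability tending to one. By Stirling's formula, the $\chi^2_r$ density at $r+t$ is at least $c(r+t)^{-1}e^{-I_r(t)}$ for $t\ge0$. Integrating over $[y,y+1]$, and using $I_r'\le1/2$ and the convexity of $I_r$, we get
$$
\Pr(\chi^2_r>r+y)\ge cL^{-1}e^{-(1-\varepsilon/2)L}.
$$
The number of zero rows in the block whose observed squared norm exceeds $r+y$ thus tends to infinity in probability. By spherical symmetry, the posterior probability of a location increases with the norm of the observed row. Hence the posterior probability of the true location tends to zero in mean.

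Let $\Xi'$ be a posterior draw, conditionally independent of $\Xi$. The expected fraction of blocks in which $\Xi$ and $\Xi'$ share a location tends to zero. Since $\|\Xi\|$ is constant, $E\langle\Xi,\Xi'\rangle^2=o(\|\Xi\|^4)$. Let $A$ be the posterior second-moment matrix of $\mathrm{vec}(\Xi)$. For any data-dependent $v$ of unit norm,
$$
E\langle\Xi,v\rangle^2\le E\|A\|\le(E\|A\|^2)^{1/2}=(E\langle\Xi,\Xi'\rangle^2)^{1/2}=o(\|\Xi\|^2).
$$
Taking $v$ proportional to $\widehat\Xi$ gives
$$
\|\widehat\Xi-\Xi\|^2\ge\|\Xi\|^2-\langle\Xi,v\rangle^2=(1-3\varepsilon)(s-r)h-o_P(d).
$$
Summing in (S.14), we obtain $n\ell(\widehat{\mathbf B})\ge(1-C\varepsilon)\Psi$ with probability tending to one under the prior. This proves (a).

*Step 4: from classifiers to estimators.* Whiten the predictor, so that the class densities $f_1,f_2$ are those of $N(-\pi_2b,I)$ and $N(\pi_1b,I)$. Write $b^0=\Delta e$ for the reference model, with $\|e\|=1$, and $b=\Delta'e+u$ with $u\perp e$. On $\mathcal N(\rho)$ we have $\|b-b^0\|=O(\sqrt{d/n})$. Under the prior, $\langle\mathbf F-\mathbf F^0,\mathbf F^0\rangle=\langle\Xi_0,\mathbf G\rangle$, so $\Delta'-\Delta=O_P(n^{-1/2})$.

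Write a test point as $te+y$ with $y\perp e$. The Bayes rule chooses class 1 when $t<t^*(y)$, where
$$
t^*(y)=\{\log(\pi_1/\pi_2)+(\pi_1-\pi_2)\|b\|^2/2-\langle u,y\rangle\}/\Delta'.
$$
Let $t_0$ be this threshold in the reference model. Put $\delta=(d/n)^{1/4}$ and $\mathcal I=[t_0-\delta,t_0+\delta]$. For an arbitrary classifier, define
$$
\psi(y)=t_0-\delta+\mathrm{Leb}\{t\in\mathcal I:\widehat C(te+y)=1\},\qquad\widehat u=-\Delta E_y\{\psi(y)y\},
$$
where $y$ has the standard Gaussian density $\phi$ on $e^\perp$.

If $t$ and $t^*(y)$ both lie in $\mathcal I$, then $\langle u,y\rangle=O(\delta)$ and, uniformly,
$$
|\pi_2f_2-\pi_1f_1|=\pi_1f_1\,|e^{\Delta'(t-t^*)}-1|=\{1+o(1)\}\,\omega\Delta|t-t^*|\,\phi(y).
$$
For such $y$, the classifier disagrees with the Bayes rule on a subset of $\mathcal I$ that lies on one side of $t^*$ and has measure at least $|\psi-t^*|$. The integral of $|t-t^*|$ over this set is at least $(\psi-t^*)^2/2$. The remaining $y$ satisfy
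$$
E_y\{(\psi-t^*)^21_{t^*\notin\mathcal I}\}\le4\delta^{-2}E_y(t^*-t_0)^4=o(d/n).
$$
The excess risk is the integral of $|\pi_2f_2-\pi_1f_1|$ over the region of disagreement. Bessel's inequality therefore gives
$$
\mathcal E(\widehat C)\ge\{1-o(1)\}\frac{\omega\Delta}2E_y(\psi-t^*)^2-o(d/n)\ge\{1-o(1)\}\frac{\omega}{2\Delta}\Big\|\widehat u-\frac{\Delta}{\Delta'}u\Big\|^2-o(d/n).
$$
The last norm differs from $\|b^0+\widehat u-b\|$ by $o_P(\sqrt{d/n})$. Applying Step 3 to the estimator $b^0+\widehat u$ proves (b). With the conventions stated at the start, the same argument proves (c). ∎

### S6. Proof of Theorem 3

(a) By Lemma S5, the representation of $G_m$ in Section S4 and (S.8) remain valid. Given the folds, $G_m'$ and $G_m''$ are independent and Gaussian, with mean $\Sigma_m\theta$ and bounded covariance. Lemma S4 applies with
$$
\zeta=\delta_m(3C_0s_m)^2\|\theta\|^2=O_P(s_m\log p_m/p_{-m})=o_P(s_m\nu_m).
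$$
Together with (S.1) for sets of size $C_0s_m$, it gives $\|\widehat D_m-\theta\|^2=O_P\{s_m(r_m+\log p_m)\}$. By (S.8), the same bound holds for $\|(I-\widehat P_m)\mathbf F_{(m)}\|^2$. Now use (S.11), the first inequality in (S.12), and $\|\widehat{\mathcal P}\mathbf Z\|^2=O_P(d)$. With probability tending to one, the bound on the number of moves in Lemma S4 is polynomial in $n$ and $p_*$. All other steps are standard matrix operations.

(b) Now $\zeta=o_P(\nu_m)$. By (S.8), with probability tending to one, each row of $\theta$ in $\mathcal S_m$ has squared norm at least $cn\beta_m^2$. Put $u=|\mathcal S_m\setminus\widehat{\mathcal S}_m|$ and $v=|\widehat{\mathcal S}_m\setminus\mathcal S_m|$. Lemma S4 gives
$$
cn\beta_m^2u+\nu_mv\le C\nu_mu+o_P(\nu_m).
$$
If $n\beta_m^2/\nu_m$ exceeds a large constant, then $u=v=0$ with probability tending to one.

When this holds in every mode, the estimator coincides with the one computed from the nonrandom sets $T=S=\mathcal S_m$. For that estimator, Section S4 needs no maximum over supports. Lemma S1 and (S.1) then hold with $d$ replaced by $r_*+\sum_m|\mathcal S_m|r_m$. This quantity is of order $\Psi_0$, because $r_m^2\le(K-1)r_*$. In place of Lemma S3, we use
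$$
\|P_Sw-f\|^2=\|P_Sz\|^2=|\mathcal S_m|r_m+O_P(\sqrt{\Psi_0}).
$$
Steps 2–4 then give the bounds $n\ell(\widehat{\mathbf B})\le\Psi_0/(1-\varepsilon)$ and $n\mathcal E(\widehat C)\le\gamma\Psi_0/(1-\varepsilon)$, each up to a remainder $o_P(\Psi_0)+O_P(\sqrt{\Psi_0})$. The remaining claims follow.

(c) Let $V$ be an orthonormal basis of the row space of $\mathbf B^0_{(m)}$, and let $n\beta^2=c\nu_m$. Compare $\mathbf B^0$ with the mixture
$$
\mathbf B_{(m)}=\mathbf B^0_{(m)}+\beta e_j(V\xi)^{\mathrm T},
$$
keeping $\sum_k\pi_k\boldsymbol\mu_k=0$. Here $j$ is uniform on the $N=p_m-r_m\asymp p_m$ indices outside $\mathcal S_m$, and $\xi$ is uniform on $\{\pm r_m^{-1/2}\}^{r_m}$. Since $\nu_m\lesssim d$, these models lie in $\mathcal N(1)$ for small $c$. The nonzero rows of $\mathbf B^0_{(m)}$ have norm at least $\eta\gg\beta$, so $\beta_m\ge\beta$ in all of them.

Condition on the labels. Different indices $j$ produce orthogonal shifts in the mean. The chi-square divergence of the mixture from the reference model is therefore $N^{-1}\{E\exp(\beta^2\xi^{\mathrm T}A\xi')-1\}$, where $\xi'$ is an independent copy of $\xi$ and $\|A\|_2\le Cn$. With $y=Cn\beta^2$, the expectation is at most $\exp\{\min(y,y^2/(2r_m))\}$, which is at most $\sqrt N$ for small $c$. The divergence thus tends to zero. Every member of the mixture has a different support from $\mathbf B^0$, so the claim follows. ∎
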